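\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs,enumitem,float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Shape-Independent Stability Constants: Exact Inverse Norms for the Single-Layer Robin Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

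\begin{document}
\maketitle

\begin{abstract}
Residual error bounds for the Robin--Helmholtz operator $\tfrac12I+\Kcal'+\alpha\Scal$ require the $L^2$ norm of its inverse. We ask when this norm is independent of the domain. For every smooth convex domain in two or three dimensions, we prove that it tends to an explicit function of $\beta$ alone as $k\to\infty$ and $\alpha/k\to\beta\in\CC$. In the plane it equals its smallest possible value $2$ exactly, for all large $k$, when $\Re\alpha\ge0$ and $(\Im\beta)^2>\tfrac14+\tfrac13(\Re\beta)^2$. This hyperbola is sharp for every such domain. For the classical combined-field operator, $\alpha=-\ii\eta$, the limit is $\max\{2,k/\eta\}$, and the planar threshold for exact equality is $\eta=k/2+o(k)$. In three dimensions the combined-field norm above this threshold is $2+\kappa_*^2/(4\eta^2)+o(k^{-2})$, where $\kappa_*$ is the largest principal curvature, and adding $\kappa_*/2$ to the impedance restores the exact value $2$. The exact value is also obtained on nontrapping obstacles with stronger coupling, and on arbitrary smooth domains for large real impedance at a fixed wavenumber off the Dirichlet spectrum.
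\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
A single-layer ansatz reduces the interior Helmholtz problem with Robin data $g$ to
\[
\Acal_{k,\alpha}\sigma=g,\qquad \Acal_{k,\alpha}=\tfrac12I+\Kcal'+\alpha\Scal .
\]
The error of any approximate density is at most its residual multiplied by
\[
\Cs(k,\alpha)=\|\Acal_{k,\alpha}^{-1}\|_{L^2(\partial\Omega)\to L^2(\partial\Omega)} .
\]
Yang \cite{Yang} bases an acceptance test for learned Green's functions on this inequality. There the constant is read from the Fourier symbol on the disk and estimated from a matrix on other domains. An upper bound for it is one of the ingredients listed as missing from a rigorous certificate.

The tables of \cite{Yang} contain a coincidence. At $k=1$ the reported constants on the unit disk are $1.95$ at $\alpha=2.12$ and $1.89$ at $\alpha=4.87$. On the ellipse with semi-axes $1.3$ and $0.7$ they are $1.96$ at $\alpha=2$ and $1.90$ at $\alpha=5$. The continuous constant is never below $2$, so these numbers suggest that it attains this lower bound on both domains. Yang draws no conclusion about independence of geometry. This leads to our question: \emph{for which wavenumbers and impedances does the stability constant cease to depend on the shape, and what is its value then?}

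We allow complex $\alpha$. This includes absorbing walls, and at $\alpha=-\ii\eta$ it includes the standard combined-field operator of sound-soft scattering with coupling parameter $\eta>0$.

\subsection{Stability constants: from the disk to general domains}\label{sec:earlier}
Most earlier work concerns $\alpha=-\ii\eta$. Kress \cite{Kress} studied the choice of $\eta$ on the circle and the sphere. Dom\'inguez, Graham and Smyshlyaev \cite{DGS} used Bessel asymptotics to prove $\Cs(k,-\ii k)\le2$ on the circle for large $k$, and $\Cs(k,-\ii k)\le2+o(1)$ on the sphere. The lower bound $2$ is recorded in \cite{CGLL}, so equality holds on the circle; see \cite[\S2.1]{BCGLL}.

Without symmetry, Chandler-Wilde and Monk \cite{CM} obtained bounds on star-shaped obstacles, and Baskin, Spence and Wunsch \cite{BSW} on smooth nontrapping ones. Their constants depend on the shape. The closest result is due to Spence, Kamotski and Smyshlyaev \cite{SKS}, following computations in \cite{BS}. For convex, piecewise analytic $C^3$ boundaries of strictly positive curvature, they prove coercivity with constant $\tfrac12-o(1)$ when $\eta\ge\eta_0k$, for some $\eta_0=\eta_0(\Omega)$. This gives $\Cs=2+o(1)$ in that range. We know of no earlier exact value outside balls, and of no determination of the admissible range of $\eta$ on general convex domains.

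Put $\kappa_*=0$ in the plane, and let $\kappa_*$ be the largest principal curvature of the boundary in three dimensions. We prove three results.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Exact value at a fixed wavenumber.} On any smooth domain, for $k^2$ off the Dirichlet spectrum and $|\alpha|$ large, $\Cs=2$ if and only if $\Re\alpha\ge\kappa_*/2$ (Theorem~\ref{thm:fixed}).
\item \textbf{One high-frequency law for all smooth convex domains.} If $\alpha/k\to\beta$ with $\Re\beta\ge0$, then
\[
\Cs(k,\alpha)\longrightarrow\max\Big\{2,\ \frac{|\beta+\ii|+|\beta-\ii|}{2|\Im\beta|}\Big\}.
\]
Theorem~\ref{thm:limit}, the main result, gives the limit for every $\beta\in\CC$. No wavenumbers are excluded, and the boundary may have flat parts.
\item \textbf{Exact value at high frequency.} Theorem~\ref{thm:exact} identifies the region of $\alpha/k$ in which $\Cs=2$ at finite $k$, up to its bounding hyperbola. It also gives the curvature correction of order $k^{-2}$ in three dimensions. Theorem~\ref{thm:nontrap} extends the exact value to nontrapping obstacles.
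\end{enumerate}

\begin{table}[H]
\centering\small
\caption{The combined-field constant $\Cs(k,-\ii\eta)$ for large $k$. Here $b>0$ is fixed, and $C$ and $\eta_0$ depend on the domain.}
\vspace{0.2cm}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Geometry & Coupling & Stability constant\\
\midrule
\cite{DGS} & circle; sphere & $\eta=k$ & $2$;\ \ $2+o(1)$\\
\cite{CM} & strictly star-shaped & $\eta>0$ & $\le C(1+k/\eta)$\\
\cite{BSW} & smooth nontrapping & $\eta=k$ & $\le C$\\
\cite{SKS} & convex, positive curvature & $\eta\ge\eta_0k$ & $2+o(1)$\\
\midrule
Here & smooth convex, 2D and 3D & $\eta=bk$ & $\max\{2,1/b\}+o(1)$\\
 & smooth convex, 2D & $\eta=bk$, $b>\frac12$ & exactly $2$\\
 & smooth convex, 3D & $\eta=bk$, $b>\frac12$ & $2+\kappa_*^2/(4\eta^2)+o(k^{-2})$\\
 & smooth nontrapping, 2D & $\eta\ge\eta_0k$ & exactly $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
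Notation is fixed in \S\ref{sec:problem}. In \S\ref{sec:method} we analyse the traces of the single-layer potential, derive a test for upper bounds, and construct nearly extremal densities. The theorems follow in \S\ref{sec:laws}. Related methods and limitations are discussed in \S\ref{sec:discussion}, and \S\ref{sec:conclusion} concludes. Appendix~\ref{app:fresnel} computes the spectrum of a model operator.

\section{Problem statement}\label{sec:problem}

Let $\Omega\subset\RR^d$, $d\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outward normal $n$. Write $m=d-1$. For $k>0$ the outgoing fundamental solution is
\[
\Phi_k(x)=\tfrac\ii4H_0^{(1)}(k|x|)\quad(d=2),\qquad
\Phi_k(x)=\frac{e^{\ii k|x|}}{4\pi|x|}\quad(d=3),
\]
so that $k\Phi_k(x)=k^m\Phi_1(kx)$. The layer operators are
\[
\Scal\sigma(x)=\int_\Gamma\Phi_k(x-z)\sigma(z)\dd s(z),\qquad
\Kcal'\sigma(x)=\int_\Gamma\partial_{n(x)}\Phi_k(x-z)\sigma(z)\dd s(z).
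\]
The potential $\Scal\sigma$ has interior and exterior normal derivatives $(\tfrac12I+\Kcal')\sigma$ and $(-\tfrac12I+\Kcal')\sigma$. Unmarked norms and inner products are those of $L^2(\Gamma)$. We set $\Cs=\infty$ when $\Acal=\Acal_{k,\alpha}$ is not invertible.

Let $\II=\nabla_\Gamma n$ be the shape operator, which is nonnegative if $\Omega$ is convex. For a nonzero tangent vector $\xi$ at $x$ define
\[
\kappa(x,\xi)=\operatorname{tr}\II_x-\frac{\II_x\xi\cdot\xi}{|\xi|^2},\qquad \kappa_*=\max\kappa .
\]
This agrees with the description of $\kappa_*$ in \S\ref{sec:earlier}.

\begin{proposition}[lower bound and monotonicity]\label{prop:basic}
One has $\Cs^{-1}=\inf_{\|\sigma\|=1}\|\Acal\sigma\|$ and $\Cs\ge2$. For fixed $k$ and $\Re\alpha$, the constant $\Cs$ is a nonincreasing function of $|\Im\alpha|$.
\end{proposition}
\begin{proof}
The first two claims hold because $\Acal-\tfrac12I$ is compact. Green's identity in $\Omega$ gives
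\begin{equation}\label{eq:flux}
\Im\big\langle(\tfrac12I+\Kcal')\sigma,\Scal\sigma\big\rangle=0 .
\end{equation}
Hence $\|\Acal_{k,\alpha}\sigma\|^2=\|\Acal_{k,\Re\alpha}\sigma\|^2+(\Im\alpha)^2\|\Scal\sigma\|^2$.
\end{proof}

\section{Method: traces of the single-layer potential}\label{sec:method}

\subsection{Scaled traces and frequency splitting}
Put $h=1/k$. In this section $\beta=\alpha/k=a+\ii b$. By density it suffices to consider smooth $\sigma$. Let $U=k\Scal\sigma$ in $\RR^d$, and let
\[
u=U|_\Gamma,\qquad p=h\partial_n^-U=(\tfrac12I+\Kcal')\sigma,\qquad q=h\partial_n^+U=(-\tfrac12I+\Kcal')\sigma .
\]
Then
\begin{equation}\label{eq:traces}
\sigma=p-q,\qquad \Acal\sigma=p+\beta u,\qquad \Im\langle p,u\rangle=0 .
\end{equation}
Let $\Lambda=h\sqrt{-\Delta_\Gamma}$ and $\|v\|_s=\|(1+\Lambda^2)^{s/2}v\|$. Errors will be measured by
\[
N=\|u\|+\|p\|_{-1}+\|q\|_{-1}\ \ge\ \|\sigma\|_{-1}.
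\]
The negative index is needed for the exact value: an error $o(1)\|\sigma\|^2$ would give only $\Cs\le2+o(1)$.

For $0<\delta<1$ we use the orthogonal projections and multipliers
\[
\Pi=\mathbf 1_{(1+\delta,\infty)}(\Lambda),\qquad P=I-\Pi,\qquad
\rho=(\Lambda^2-1)_+^{1/2},\qquad c(t)=(1-t^2)_+^{1/2}.
\]
We write $\Psi^s$ for semiclassical pseudodifferential operators of order $s$ on $\Gamma$, with principal symbols defined modulo $h$ times symbols of order $s-1$. Besides the composition and commutator formulas, we use three standard facts \cite{Zworski}, \cite[Appendix~E]{DZ}.
\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
\item The norm of an operator in $\Psi^0$ is at most the supremum of the modulus of its principal symbol, plus $o(1)$.
\item If $T\in\Psi^{-1}$ has nonnegative principal symbol, then $\Re\langle Tv,v\rangle\ge-Ch\|v\|_{-1}^2$ (sharp G\aa rding inequality).
\item If $f$ is an even symbol of order $s<0$ on $\RR$, then $f(\Lambda)\in\Psi^s$, with principal symbol $f(|\xi|)$ and microsupport in the support of that symbol.
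\end{itemize}
All estimates are uniform in $\sigma$ and in bounded sets of $\beta$. Terms written $O(h)$ or $o(1)$ may depend on $\delta$ and on cutoffs, which are fixed before $h\to0$.

\subsection{Evanescent frequencies}
Convexity is not needed in this subsection.

\begin{lemma}[local parts of the layer operators]\label{lem:local}
There are decompositions $k\Scal=S^\flat+S^\sharp$ and $\Kcal'=K^\flat+K^\sharp$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item $S^\flat$ and $K^\flat$ have smooth kernels. Their products with $\Pi$, on either side, are $O(h^\infty)$ between any two Sobolev spaces.
\item $S^\sharp-\hat g(\Lambda)\in h\Psi^{-2}$, where $\hat g$ is smooth, real and even, and $\hat g(t)=\tfrac12(t^2-1)^{-1/2}$ for $t\ge1+\delta$.
\item $h^{-1}K^\sharp\in\Psi^{-1}$. For $|\xi|\ge1$ its principal symbol is $-\kappa(x,\xi)/(4|\xi|)$ plus a symbol of order $-3$.
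\end{enumerate}
\end{lemma}
\begin{proof}
Choose a real radial $\chi\in C_c^\infty(\{|\zeta|<1+\delta/2\})$ equal to $1$ near the closed unit ball. Split $\Phi_1=\Phi^\flat+\Phi^\sharp$, where $\Phi^\sharp$ has Fourier transform $(1-\chi(\zeta))/(|\zeta|^2-1)$. Split the operators accordingly.

The function $\Phi^\flat(k(x-z))$ is obtained by applying a distribution with compact support in $|\zeta|<1+\delta/2$ to the plane waves $e^{\ii\zeta\cdot(x-z)/h}$. In either variable, these waves and their $\zeta$-derivatives have tangential frequency at most $|\zeta|$ on $\Gamma$. This gives (i).

Write $\Phi^\sharp(X)=g(|X|)$. Away from the origin this function decays rapidly with all derivatives. The $m$-dimensional Fourier transform of $g(|\cdot|)$ is
\[
\hat g(|\xi|)=\frac1{2\pi}\int_\RR\frac{1-\chi(\xi,\tau)}{|\xi|^2+\tau^2-1}\dd\tau,
\]
which has the properties in (ii). In a graph chart with coordinates $x',z'$ we have $|x-z|=|B(x'-z')|$, where $B=B(x',z')$ is a smooth positive matrix and $B^2$ is the metric on the diagonal. Therefore
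\[
k^mg(k|x-z|)=(2\pi h)^{-m}\int e^{\ii(x'-z')\cdot\xi/h}\,\frac{\hat g(|B^{-1}\xi|)}{\det B}\dd\xi .
\]
The amplitude has order $-1$, and $\det B$ cancels the surface element on the diagonal. This proves (ii).

Put $X=kB(x'-z')$. Taylor's formula gives $(x-z)\cdot n(x)=h^2\sum Q_{ij}X_iX_j$, with $Q(x',z')$ smooth. On the diagonal, $Q$ is the matrix of $\tfrac12\II$ in an orthonormal frame. The kernel of $K^\sharp$ is thus $hk^m\sum Q_{ij}X_i\partial_{X_j}g(|X|)$. The same Fourier representation shows that $h^{-1}K^\sharp\in\Psi^{-1}$, with principal symbol
\[
-\tfrac12\sum\II_{ij}\,\partial_{\xi_i}\big(\xi_j\hat g(|\xi|)\big).
\]
Since $\hat g(t)-1/(2t)$ has order $-3$, (iii) follows.
\end{proof}

\begin{lemma}[evanescent traces]\label{lem:evan}
Let $v=(2\rho)^{-1}\Pi\sigma$. Then
\begin{gather}
\|\Pi u-v\|_1+\|\Pi p-\rho v\|+\|\Pi q+\rho v\|=O(h)\|\sigma\|_{-1},\label{eq:e1}\\
\Im\langle Pp,Pu\rangle=O(h)N^2,\label{eq:e2}\\
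\|\Pi\Acal\sigma\|^2\ge\big\langle\big(\rho^2+(2a-h\kappa_*)\rho+|\beta|^2\big)v,v\big\rangle-O(h)N^2.\label{eq:e3}
\end{gather}
\end{lemma}
\begin{proof}
Since $\Pi p-\rho v=\Pi q+\rho v=\Pi\Kcal'\sigma$, estimate \eqref{eq:e1} follows from Lemma~\ref{lem:local}. In particular $\|\rho v\|_{-1}\le\|v\|\le2N$ for small $h$. Hence $\langle\Pi p,\Pi u\rangle=\langle\rho v,v\rangle+O(h)N^2$. The main term is real, so \eqref{eq:traces} gives \eqref{eq:e2}.

Next, $\Pi\Acal\sigma=(\rho+\beta)v+\Pi\Kcal'\sigma+\beta(\Pi u-v)$. Expand the square, and use \eqref{eq:e1}, the identity $2\rho v=\Pi\sigma$, and $\|K^\sharp P\sigma\|_1=O(h)N$. This gives
\[
\|\Pi\Acal\sigma\|^2=\|(\rho+\beta)v\|^2+\Re\langle K^\sharp\Pi\sigma,\Pi\sigma\rangle+O(h)N^2 .
\]
The principal symbol of $h^{-1}K^\sharp+\tfrac12\kappa_*\hat g(\Lambda)$ is a nonnegative symbol of order $-1$ plus one of order $-3$. By the sharp G\aa rding inequality,
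\[
\Re\langle K^\sharp\Pi\sigma,\Pi\sigma\rangle\ge-\tfrac12h\kappa_*\langle v,2\rho v\rangle-O(h)N^2 .
\]
This proves \eqref{eq:e3}.
\end{proof}

\subsection{Propagating and grazing frequencies}
We use two published estimates for smooth nontrapping obstacles, a class that contains all smooth convex ones. Both hold for $k\ge1$.
\begin{enumerate}[label=(N\arabic*),leftmargin=3em,itemsep=1pt]
\item If $w$ is the outgoing exterior solution of $(\Delta+k^2)w=-f$ with $w|_\Gamma=0$, and $f$ is supported in a fixed bounded set, then $\|\partial_nw\|\le C\|f\|_{L^2}$ \cite[Theorem~3.1 and Lemma~2.3(i)]{BSW}.
\item The traces of an outgoing solution of the homogeneous exterior equation satisfy $\|q\|\le C\|u\|_1$ \cite[Theorem~1.4]{BSW}.
\end{enumerate}

\begin{lemma}[outgoing relation through grazing incidence]\label{lem:out}
Let $\Omega$ be convex. For every $\eps>0$ there is $\delta>0$ such that, for all small $h$,
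\[
\|Pq-\ii c(\Lambda)Pu\|\le\eps N .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: an equation in the normal variable.} Use the exterior coordinates $x+yn(x)$, $0\le y\le1$, and set $W(y)=\det(I+y\II)^{1/2}\,U(\cdot+yn)$. Green's identity gives $|\int Uf|=|\int_\Gamma u\,\partial_nw|$ for $w$ as in (N1). By duality,
\begin{equation}\label{eq:collar}
\int_0^1\|W(y)\|^2\dd y\le CN^2 .
\end{equation}
We have $W(0)=u$ and $hW'(0)=q+O(h)u$. The Helmholtz equation becomes
\[
h^2W''+(1-R_y)W=0,\qquad R_y=-h^2\operatorname{div}_\Gamma(I+y\II)^{-2}\nabla_\Gamma+h^2e(x,y),
\]
with $e$ smooth and real. Each $R_y$ is self-adjoint, with principal symbol $r_y=|(I+y\II)^{-1}\xi|^2$. Convexity gives $r_y\le|\xi|^2$ and $\partial_yR_y\le Ch^2$.

Let $\psi\in C_c^\infty(-2,2)$ be even with $0\le\psi\le1$, and put $V=\psi(\Lambda)W$. Then
\begin{equation}\label{eq:ode}
h^2V''+(1-R_y)V=f:=[\psi(\Lambda),R_y]W,\qquad
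\|f\|\le h\big(Cy\|\psi'\|_\infty+o(1)\big)\|W\|,
\end{equation}
because $\{\psi(|\xi|),r_0\}=0$. Pair this equation with $\theta V$, for a fixed real $\theta\in C_c^\infty([0,1))$, and integrate by parts. The boundary terms are $O(h)N^2$, so
\begin{equation}\label{eq:equi}
\int\theta\|hV'\|^2\dd y=\int\theta\langle(1-R_y)V,V\rangle\dd y+O(h)N^2 .
\end{equation}

\textbf{Step 2: grazing frequencies.} Let $0<\ell<1/8$. Choose $\psi=1$ for $||t|-1|\le\ell$ and $\psi=0$ for $||t|-1|\ge2\ell$, with $|\psi'|\le2/\ell$. In this step $C$ is independent of $\ell$, and $h$ is small depending on $\ell$. For $y\le3\ell$,
\[
|\langle(1-R_y)V,V\rangle|\le C\ell\|W\|^2,\qquad \|f\|\le Ch\|W\| .
\]
Thus \eqref{eq:equi} gives $\int_0^{2\ell}\|hV'\|^2\dd y\le C\ell N^2$. The energy $\mathcal E=\|hV'\|^2+\langle(1-R_y)V,V\rangle$ satisfies
\[
\mathcal E'=-\langle(\partial_yR_y)V,V\rangle+2\Re\langle f,V'\rangle\ge-Ch^2\|W\|^2-C\|W\|\,\|hV'\| .
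\]
Hence $\mathcal E(0)\le\mathcal E(y)+C\ell^{1/2}N^2$ for $y\le2\ell$. Average this inequality against a weight $\theta\in C_c^\infty(\ell,2\ell)$ of integral $1$ with $0\le\theta\le2/\ell$, and apply \eqref{eq:equi} again. Since $\mathcal E(0)\ge\|\psi(\Lambda)q\|^2-C\ell N^2$, we obtain
\[
\|\psi(\Lambda)q\|^2\le C\int_\ell^{2\ell}\|W\|^2\dd y+C\ell^{1/2}N^2 .
\]
Now take $\ell=2^{-j}$ with $J<j\le2J$. The intervals $(\ell,2\ell)$ are disjoint, so by \eqref{eq:collar} one of the integrals is at most $CN^2/J$. With $\delta=2^{-2J}$ it follows that
\[
\|\mathbf 1_{[1-\delta,1+\delta]}(\Lambda)q\|^2\le CN^2/J .
\]
Also $c\le\sqrt{2\delta}$ on this interval. For $J$ large, these frequencies therefore contribute at most $\eps N/2$. We now fix $J$ and $\delta$.

\textbf{Step 3: transversal frequencies.} Take $\psi\in C_c^\infty(-1,1)$ with $\psi=1$ on $[0,1-\delta]$. Since $r_y\le|\xi|^2$, there is a smooth family of self-adjoint operators $B_y\in\Psi^0$, with $B_y\ge c_0>0$, whose principal symbols equal $\sqrt{1-r_y}$ on the support of $\psi(|\xi|)$. By \eqref{eq:ode}, the incoming part $Z=hV'-\ii B_yV$ satisfies
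\begin{equation}\label{eq:incoming}
\|(-\ii h\partial_y+B_y)Z\|=O(h)\|W\| .
\end{equation}
Self-adjointness of $B_y$ and \eqref{eq:collar} give
\begin{equation}\label{eq:transport}
\|Z(0)\|\le\|Z(y)\|+C_\delta\,y^{1/2}N .
\end{equation}

Fix a real $\theta\in C_c^\infty(0,1)$. On its support, $W$ is the integral of $\sigma(z)$ against $e^{\ii r/h}$ times a non-oscillating amplitude of polynomial size in $k$, where $r=|x+yn(x)-z|$. By convexity,
\[
\partial_yr=\frac{y+(x-z)\cdot n(x)}r\ge\frac yr>0 .
\]
The kernels of $\psi(\Lambda)$ and $B_y\psi(\Lambda)$, and all their $y$-derivatives, are $O(h^{-m})$. Repeated integration by parts in $y$ therefore gives, for $\tau\le0$ and every $j$,
\[
\Big\|\int e^{-\ii\tau y/h}\theta Z\dd y\Big\|\le C_j\,h^j(1+|\tau|)^{-j}\|\sigma\|_{-1}.
\]
By Plancherel's theorem, $\int\langle-\ii h\partial_y(\theta Z),\theta Z\rangle\dd y\ge-O(h)N^2$. Also $Z$ is $O(N)$ in $L^2(\operatorname{supp}\theta)$, by \eqref{eq:equi}. Pairing the expression in \eqref{eq:incoming} with $\theta^2Z$ now yields
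\[
c_0\int\|\theta Z\|^2\dd y=O(h)N^2 .
\]
The support of $\theta$ can be arbitrarily close to $0$, so \eqref{eq:transport} gives $\|Z(0)\|=o(1)N$. Finally, $Z(0)=\psi(\Lambda)(q-\ii c(\Lambda)u)+O(h)N$. Together with Step~2, this proves the lemma.
\end{proof}

\subsection{A test for upper bounds}
The interior trace $p$ depends on all the reflections of a wave inside $\Omega$. The next argument avoids following them: at propagating frequencies it uses only the flux identity \eqref{eq:e2}.

\begin{proposition}[two scalar conditions]\label{prop:test}
Let $\Omega$ be convex and $\vartheta>0$. There is $k_0$ with the following property. Suppose that $k\ge k_0$, $|\beta|\le1/\vartheta$, $2\le M\le1/\vartheta$, and
\begin{gather}
M^2\big(t^2+(2a-h\kappa_*)t+|\beta|^2\big)-4t^2\ge\vartheta\quad\text{for all }t\ge0,\label{eq:t1}\\
b^2\ge\frac1{M^2}+\frac{a^2}{M^2-1}+\vartheta .\label{eq:t2}
\end{gather}
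Then $\Cs(k,k\beta)\le M$.
\end{proposition}
\begin{proof}
Take a small $\eps>0$ and the corresponding $\delta$ from Lemma~\ref{lem:out}. The constants $C$ and $c_1$ below do not depend on $\eps$ or $\delta$. Put
\[
u_0=Pu,\qquad w=P(p+au),\qquad Y^2=\|u_0\|^2+\|w\|^2+\|v\|^2 .
\]
Estimate \eqref{eq:e1} and Lemma~\ref{lem:out} give $N\le CY+(\eps+o(1))N$. Hence $N\le CY$ for small $\eps$ and $h$. Conversely, $Y\le CN$.

Since $\Pi\sigma=2\rho v$, inequalities \eqref{eq:e3} and \eqref{eq:t1} give
\begin{equation}\label{eq:high}
M^2\|\Pi\Acal\sigma\|^2-\|\Pi\sigma\|^2\ge\vartheta\|v\|^2-o(1)N^2 .
\end{equation}
For the remaining frequencies,
\[
P\Acal\sigma=w+\ii bu_0,\qquad \|P\sigma-w+(a+\ii c(\Lambda))u_0\|\le\eps N .
\]
By \eqref{eq:e2}, $\Re\langle w,\ii u_0\rangle=o(1)N^2$. We use this twice. It removes the cross term from $\|P\Acal\sigma\|^2$, and it lets us replace $a+\ii c$ by $a-\ii(1-c)$ in the cross term of $\|P\sigma\|^2$. Up to an error $(C\eps+o(1))N^2$, the quantity $M^2\|P\Acal\sigma\|^2-\|P\sigma\|^2$ is therefore the quadratic form in $(w,u_0)$ with matrix
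\[
\begin{pmatrix}M^2-1&a-\ii(1-c)\\ a+\ii(1-c)&M^2b^2-a^2-c^2\end{pmatrix},\qquad c=c(\Lambda).
\]
For a scalar $c\in[0,1]$ the determinant is
\[
M^2(M^2-1)b^2-M^2a^2-\big[(M^2-1)c^2+(1-c)^2\big].
\]
The bracket is convex in $c$, so its maximum is $M^2-1$, attained at $c=1$. By \eqref{eq:t2} the determinant is at least $M^2(M^2-1)\vartheta$. The entries are bounded and $M^2-1\ge3$, so the matrix is uniformly positive definite. Expanding in eigenfunctions of $\Lambda$ and adding \eqref{eq:high}, we find
\[
M^2\|\Acal\sigma\|^2-\|\sigma\|^2\ge\big(c_1-C\eps-o(1)\big)Y^2,\qquad c_1>0 .
\]
Choose first $\eps$ and then $h$ small.
\end{proof}

\subsection{Beams along a diameter}
The worst case above is $c=1$, which is normal incidence. To show that it occurs, we need beams that return with a prescribed phase. A longest chord supplies every phase at all large wavenumbers.

\begin{lemma}[beams with prescribed return phase]\label{lem:beam}
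Let $\Omega$ be convex, $|\omega|=1$ and $\eps>0$. Every sequence $k\to\infty$ has a subsequence with smooth densities $\sigma=\sigma_k$ such that
\[
\|\sigma\|\to1,\qquad\|\Lambda\sigma\|\to0,\qquad
\limsup\big\|k\Scal\sigma-\tfrac\ii2(1+\omega)\sigma\big\|\le\eps .
\]
\end{lemma}
\begin{proof}
Let $z_1,z_2\in\Gamma$ be at distance $L=\operatorname{diam}\Omega$. The chord is normal to $\Gamma$ at both ends. Parametrize small fixed neighbourhoods $\Gamma_1,\Gamma_2$ of its ends by orthogonal projection onto the perpendicular space $\RR^m$. The distance between the points with coordinates $x$ on $\Gamma_1$ and $x'$ on $\Gamma_2$ is
\begin{equation}\label{eq:chord}
r=L-\frac{Q(x,x')}{2L}+O(|x|^3+|x'|^3),\qquad Q(x,x')=g_1x\cdot x+2x\cdot x'+g_2x'\cdot x',
\end{equation}
where $g_j=L\,\II_{z_j}-I$. Since $r\le L$, the form $Q$ is nonnegative. Define unitary operators on $L^2(\RR^m)$ and $L^2(\RR^m)^2$ by
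\begin{equation}\label{eq:fresnel}
\Fcal\phi(X')=(2\pi\ii)^{-m/2}\int e^{-\ii Q(X,X')/2}\phi(X)\dd X,\qquad
\Ucal(\phi_1,\phi_2)=(\Fcal^{\top}\phi_2,\Fcal\phi_1).
\end{equation}
Let $I_h(\phi_1,\phi_2)$ equal $(hL)^{-m/4}\phi_j(x/\sqrt{hL})$ on $\Gamma_j$ and zero elsewhere. Then $\|I_h\phi\|\to\|\phi\|$ for each $\phi\in L^2(\RR^m)^2$. We claim that, for $\phi\in C_c^\infty(\RR^m)^2$,
\begin{equation}\label{eq:model}
\big\|k\Scal I_h\phi-\tfrac\ii2I_h(1+e^{\ii kL}\Ucal)\phi\big\|\to0 .
\end{equation}
By symmetry take $\phi_2=0$, and put $\sigma=I_h\phi$. For $kr\ge1$ the kernel of $k\Scal$ is $k^me^{\ii kr}$ times a symbol in $kr$ with leading term $\tfrac\ii2(2\pi\ii kr)^{-m/2}$. We consider three target regions.

\emph{Outside $\Gamma_1\cup\Gamma_2$.} By convexity, the normal line at $z_1$ meets $\Gamma$ only at $z_1$ and $z_2$. The phase $r$ is therefore nonstationary on the support of $\sigma$. Each integration by parts gains $h^{1/2}$, so $k\Scal\sigma=O(h^\infty)$ here.

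\emph{On $\Gamma_2$.} Substitute $(x,x')=\sqrt{hL}\,(X,X')$. By \eqref{eq:chord}, $(hL)^{m/4}e^{-\ii kL}k\Scal\sigma$ converges pointwise in $X'$ to $\tfrac\ii2\Fcal\phi_1$. On the support of $\phi_1$ we have $|\nabla_X(kr)|\ge\tfrac12|X'|-C$, and all higher $X$-derivatives of $kr$ are bounded. Integration by parts gives the uniform majorant $C(1+|X'|)^{-m}$. Thus the convergence also holds in $L^2$.

\emph{On $\Gamma_1$.} Split the kernel with a cutoff $\theta(kr/R)$, where $R\ge1$ and $\theta\in C_c^\infty(\RR)$ equals $1$ on $[0,1]$. Here $|\nabla r|\ge\tfrac12$, and derivatives of $r$ of order $j$ are $O(r^{1-j})$. After $m+1$ integrations by parts, the outer contribution is dominated by the kernel
\[
Ck^m(kr)^{-m/2}\big((kr)^{-m-1}+h^{(m+1)/2}\big)\mathbf 1_{kr\ge R}
\]
applied to $h^{-m/4}\mathbf 1_{\operatorname{supp}\sigma}$. By Schur's test its norm is at most $C(R^{-1}+h^{1/2})$. The inner kernel has width $O(hR)$, whereas $\sigma$ varies on the scale $h^{1/2}$. Its contribution is therefore
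\[
\sigma\int_{\RR^m}\theta(|X|/R)\,\Phi_1(X,0)\dd X+o(1).
\]
The Fourier transform of $\Phi_1(\cdot,0)$ equals $\tfrac\ii2(1-|\xi|^2)^{-1/2}$ near $\xi=0$, so the integral tends to $\ii/2$ as $R\to\infty$. This proves \eqref{eq:model}.

Pass to a subsequence with $e^{\ii kL}\to\omega_0$. By Proposition~\ref{prop:fresnel} in Appendix~\ref{app:fresnel}, the spectrum of $\Ucal$ is the whole unit circle. Hence there is a unit vector $\phi\in C_c^\infty(\RR^m)^2$ with $\|(\omega_0\Ucal-\omega)\phi\|\le\eps$. Take $\sigma=I_h\phi$, for which $\|\Lambda\sigma\|=O(h^{1/2})$.
\end{proof}

\section{Exact inverse-norm laws}\label{sec:laws}

\subsection{Fixed wavenumber}

\begin{theorem}[exact value at large impedance]\label{thm:fixed}
Let $\Omega$ be any smooth bounded domain and let $k>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item If $\Cs(k,\alpha)=2$, then $\Re\alpha\ge\kappa_*/2$.
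\item Suppose that $k^2$ is not a Dirichlet eigenvalue of a bounded component of $\RR^d\setminus\Gamma$. There is $\alpha_*=\alpha_*(\Omega,k)$ such that $\Cs(k,\alpha)=2$ whenever $\Re\alpha\ge\kappa_*/2$ and $|\alpha|\ge\alpha_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
At fixed $k$, the proof of Lemma~\ref{lem:local} shows that $\Scal$ and $\Kcal'$ are classical pseudodifferential operators with principal symbols $1/(2|\xi|)$ and $-\kappa/(4|\xi|)$. With $T=\Kcal'+\alpha\Scal$,
\[
\|\Acal\sigma\|^2-\tfrac14\|\sigma\|^2=\Re\langle T\sigma,\sigma\rangle+\|T\sigma\|^2 .
\]
This is the quadratic form of an operator with principal symbol $(2\Re\alpha-\kappa)/(4|\xi|)$. A nonnegative operator has nonnegative principal symbol, which proves (i).

For (ii), write $T=(\Kcal'+\tfrac12\kappa_*\Scal)+(\alpha-\tfrac12\kappa_*)\Scal$. Apply the classical sharp G\aa rding inequality to the first term and to $\Scal$, and note that $\Scal-\Scal^*$ has order $-2$. This gives
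\[
\Re\langle T\sigma,\sigma\rangle\ge-C(1+|\alpha|)\|\sigma\|_{H^{-1}}^2 .
\]
The hypothesis on $k$ and the jump relation show that $\Scal$ is injective. It is also elliptic, so $\|T\sigma\|\ge(c_1|\alpha|-C)\|\sigma\|_{H^{-1}}$ with $c_1>0$. For large $|\alpha|$ the quadratic form is therefore nonnegative. Proposition~\ref{prop:basic} gives $\Cs=2$.
\end{proof}

\subsection{The high-frequency limit}
For $\beta=a+\ii b$ with $b\ne0$, put
\[
E(\beta)=\sup_{t>0}\frac{2t}{|t+\beta|}=\begin{cases}2,&a\ge0,\\ 2|\beta|/|b|,&a<0,\end{cases}
\qquad
F(\beta)=\frac{|\beta+\ii|+|\beta-\ii|}{2|b|}.
\]
For $M>1$, the inequality $F(\beta)<M$ says that $\beta$ lies inside the ellipse with foci $\pm\ii$ and semi-major axis $M|b|$. Writing out the equation of this ellipse gives
\begin{equation}\label{eq:level}
F(\beta)<M\iff b^2>\frac1{M^2}+\frac{a^2}{M^2-1}.
\end{equation}

\begin{theorem}[shape-independent limit]\label{thm:limit}
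Let $\Omega$ be smooth, bounded and convex. If $k\to\infty$ and $\alpha_k/k\to\beta\in\CC$, then
\[
\Cs(k,\alpha_k)\longrightarrow
\begin{cases}\max\{E(\beta),F(\beta)\},&\beta\notin\RR,\\ \infty,&\beta\in\RR.\end{cases}
\]
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Let $\beta\notin\RR$ and $M>\max\{E(\beta),F(\beta)\}$. Then $M^2|t+\beta|^2-4t^2\ge c_1(1+t^2)$ for $t\ge0$, with $c_1>0$. Together with \eqref{eq:level}, this shows that $\alpha_k/k$ satisfies \eqref{eq:t1} and \eqref{eq:t2} for some $\vartheta>0$ and all large $k$. Proposition~\ref{prop:test} gives $\Cs\le M$.

\textbf{Lower bound from a diameter.} Take the densities of Lemma~\ref{lem:beam} with $\eps<1/4$, and apply Lemma~\ref{lem:out} with the same $\eps$. Since $\|\Lambda\sigma\|\to0$, we have $\Pi\sigma\to0$ and $c(\Lambda)\sigma-\sigma\to0$. By \eqref{eq:e1}, $\Pi q\to0$. Hence
\[
\|q-\ii c(\Lambda)u\|\le\eps N+o(1).
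\]
Since $N\le\|u\|+2\|q\|+\|\sigma\|$, it follows that $N$ is eventually bounded by an absolute constant. Thus $\|q-\ii u\|\le C\eps+o(1)$. From $\Acal\sigma=\sigma+q+(\alpha_k/k)u$ we obtain
\[
\limsup\Big\|\Acal\sigma-\tfrac\ii2\big[(\beta-\ii)+(\beta+\ii)\omega\big]\sigma\Big\|\le C\eps .
\]
Choose $\omega$ to minimize the modulus of the scalar factor. The minimum is $\tfrac12\big||\beta-\ii|-|\beta+\ii|\big|$, which equals $1/F(\beta)$ for $\beta\notin\RR$ and $0$ for $\beta\in\RR$. Both $\eps$ and the original sequence were arbitrary. Hence $\liminf\Cs\ge F(\beta)$ in the first case, and $\Cs\to\infty$ in the second.

\textbf{Lower bound from evanescent packets.} Take normal coordinates at $x_0\in\Gamma$, a unit vector $\xi_0$ and a nonzero $\phi\in C_c^\infty(\RR^m)$. For $\lambda\ge(1+2\delta)k$, let $\sigma_\lambda$ be the $L^2$-normalization of $\phi(\lambda^{1/2}x)e^{\ii\lambda x\cdot\xi_0}$. Then $P\sigma_\lambda=O(\lambda^{-\infty})$. If $T\in\Psi^s$ has principal symbol $t_0$, rescaling the frequency variable by $\lambda$ gives
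\begin{equation}\label{eq:packet}
\|T\sigma_\lambda-t_0(x_0,h\lambda\xi_0)\sigma_\lambda\|=o\big((h\lambda)^s\big).
\end{equation}
Given $t>0$, take $\lambda=k\sqrt{1+t^2}$ and $\delta$ small. Lemma~\ref{lem:local} gives $\|\Acal\sigma_\lambda\|\to|t+\beta|/(2t)$. Therefore $\liminf\Cs\ge E(\beta)$.
\end{proof}

\subsection{The exact value and its first correction}
By \eqref{eq:level}, the set where $F<2$ is
\[
\mathcal H=\big\{\beta\in\CC:\ (\Im\beta)^2>\tfrac14+\tfrac13(\Re\beta)^2\big\}.
\]
Outside $\overline{\mathcal H}$, Theorem~\ref{thm:limit} gives a limit greater than $2$ on every smooth convex domain.

\begin{theorem}[exact value at high frequency]\label{thm:exact}
Let $\Omega$ be smooth, bounded and convex.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item For each compact set $K\subset\mathcal H$ there is $k_0$ such that, for $k\ge k_0$ and $\alpha/k\in K$,
\[
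\Cs(k,\alpha)=2\iff\Re\alpha\ge\kappa_*/2 .
\]
\item Fix real numbers $\alpha_0<\kappa_*/2$ and $b>\tfrac12$, and let $\eta=bk$. Then
\[
\Cs(k,\alpha_0-\ii\eta)=2+\frac{(\kappa_*/2-\alpha_0)^2}{\eta^2}+o(k^{-2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(i)} Necessity is Theorem~\ref{thm:fixed}(i). For sufficiency, apply Proposition~\ref{prop:test} with $M=2$. Condition \eqref{eq:t2} holds uniformly on $K$ for small $\vartheta$. Since $2a-h\kappa_*\ge0$, the left side of \eqref{eq:t1} is at least $4|\beta|^2>1$.

\textbf{(ii)} Put $\mu=\kappa_*/2-\alpha_0$, so that $2a-h\kappa_*=-2h\mu$. Given $\eps>0$, let $M^2=4+4(1+\eps)\mu^2/\eta^2$. The minimum of the left side of \eqref{eq:t1} is
\[
M^2|\beta|^2-\frac{M^4h^2\mu^2}{M^2-4}\longrightarrow\frac{4b^2\eps}{1+\eps}>0 .
\]
Condition \eqref{eq:t2} also holds with a fixed margin. Thus $\Cs\le M\le2+(1+\eps)\mu^2/\eta^2$ for large $k$.

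For the lower bound, use the packet $\sigma_\lambda$ with $\kappa(x_0,\xi_0)=\kappa_*$ and $\lambda=\eta^2/\mu$. By Lemma~\ref{lem:local} and \eqref{eq:packet}, with errors measured in $L^2$,
\[
\Kcal'\sigma_\lambda=-\frac{\kappa_*}{4\lambda}\sigma_\lambda+o(k^{-2}),\qquad
k\Scal\sigma_\lambda=\hat g(\Lambda)\sigma_\lambda+O(k^{-3}),\qquad
\hat g(\Lambda)\sigma_\lambda=\frac k{2\lambda}\sigma_\lambda+o(k^{-1}).
\]
Hence
\[
2\Acal\sigma_\lambda=(1-\mu/\lambda)\sigma_\lambda-2\ii b\,\hat g(\Lambda)\sigma_\lambda+o(k^{-2}).
\]
The operator $\hat g(\Lambda)$ is self-adjoint, so the two main terms have no cross term in the squared norm. Therefore
\[
4\|\Acal\sigma_\lambda\|^2=1-\frac{2\mu}\lambda+\frac{\eta^2}{\lambda^2}+o(k^{-2})=1-\frac{\mu^2}{\eta^2}+o(k^{-2}).
\]
This gives $\Cs\ge2+\mu^2/\eta^2+o(k^{-2})$.
\end{proof}

\begin{theorem}[nontrapping obstacles]\label{thm:nontrap}
Let $\Omega$ be smooth and bounded, with connected nontrapping exterior. There are $\eta_0,k_0>0$ such that $\Cs(k,\kappa_*/2-\ii\eta)=2$ for all $k\ge k_0$ and $\eta\ge\eta_0k$.
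\end{theorem}
\begin{proof}
Fix $\delta=\tfrac12$. The exterior Dirichlet-to-Neumann map equals its transpose, so (N2) and duality give $\|q\|_{-1}\le C\|u\|$. Thus $\|Pq\|\le\eta_0\|u\|$ for some $\eta_0>0$. Take $\eta=\eta_0k$, so that $a=h\kappa_*/2$. Lemma~\ref{lem:evan} gives $N\le C(\|u\|+\|Pp\|)$ and
\begin{align*}
4\|\Pi\Acal\sigma\|^2-\|\Pi\sigma\|^2&\ge4\eta_0^2\|\Pi u\|^2-o(1)N^2,\\
4\|P\Acal\sigma\|^2&=4\|Pp\|^2+4\eta_0^2\|Pu\|^2+o(1)N^2 .
\end{align*}
Since $\|P\sigma\|^2\le2\|Pp\|^2+2\eta_0^2\|u\|^2$, we obtain
\[
4\|\Acal\sigma\|^2-\|\sigma\|^2\ge2\|Pp\|^2+2\eta_0^2\|u\|^2-o(1)N^2\ge0
\]
for large $k$. Proposition~\ref{prop:basic} gives $\Cs=2$ for this and all larger $\eta$.
\end{proof}

\subsection{The combined-field operator}

\begin{corollary}[the threshold $k/2$]\label{cor:cfie}
Let $\Omega$ be smooth, bounded and convex, and fix $b>0$. Then
\[
\Cs(k,-\ii bk)\longrightarrow\max\{2,1/b\}.
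\]
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item If $d=2$, there is a threshold $\eta_*(k)=k/2+o(k)$ such that, for large $k$ and $\eta>0$, the equality $\Cs(k,-\ii\eta)=2$ holds precisely when $\eta\ge\eta_*(k)$.
\item If $d=3$, then $\Cs(k,-\ii\eta)>2$ for all $k,\eta>0$. For $b>\tfrac12$,
\[
\Cs(k,-\ii bk)=2+\frac{\kappa_*^2}{4b^2k^2}+o(k^{-2}).
\]
\item If $d=2$, the $L^2$ condition numbers satisfy
\[
\frac{\operatorname{cond}\Acal_{k,-\ii bk}}{\operatorname{cond}\Acal_{k,-\ii k}}\longrightarrow\max\{b,\tfrac12\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $E(-\ii b)=2$ and $F(-\ii b)=\max\{1,1/b\}$. By Proposition~\ref{prop:basic}, the set of $\eta\ge0$ with $\Cs(k,-\ii\eta)=2$ is empty or a closed half-line. Theorems~\ref{thm:limit} and~\ref{thm:exact}(i) locate its endpoint, which proves (i). Part (ii) follows from Theorems~\ref{thm:fixed}(i) and~\ref{thm:exact}(ii), because $\kappa_*>0$.

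On a smooth curve, $\|\Scal\|\ge c_1k^{-2/3}$ \cite[Theorem~4.4]{CGLL} and $\|\Kcal'\|\le Ck^{1/4}\log k$ \cite[Theorem~A.1]{HT} for large $k$. Hence $\|\Acal_{k,-\ii bk}\|\sim bk\|\Scal\|$, and (iii) follows.
\end{proof}

In particular, replacing the customary $\eta=k$ by $\eta=k/2$ asymptotically halves the condition number on every smooth convex curve. No smaller fixed multiple of $k$ improves the leading term further.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to existing work}
Several ingredients have established antecedents. The splitting of layer operators into local and oscillatory parts is developed in \cite{HZ,Galkowski}, and the curvature symbol of the double-layer operator appears in \cite{MR}. On strictly convex obstacles, much finer descriptions of the exterior Dirichlet-to-Neumann map than Lemma~\ref{lem:out} are available from the Melrose--Taylor parametrix; see \cite{Galkowski}. Our energy proof follows the idea, familiar from boundary defect measures \cite{GL,Miller}, that normal derivatives do not concentrate on diffractive rays. The operator \eqref{eq:fresnel} is the Fresnel operator of a two-mirror resonator, and $Q\ge0$ places it in the unstable or marginally stable range of laser optics \cite{Siegman}.

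The bounds of \cite{CM,BSW} estimate the interior and exterior solution operators separately, which loses the constant. Here the two traces are kept in one quadratic form. The flux identity \eqref{eq:flux} reduces that form to a $2\times2$ matrix, and beams on a diameter show that the reduction is asymptotically sharp on every smooth convex domain.

\subsection{Consequences for residual acceptance}
Wherever $\Cs=2$, every approximate density $\sigma_\theta$ satisfies
\[
\|\sigma_\theta-\Acal^{-1}g\|\le2\,\|\Acal\sigma_\theta-g\|,
\]
and the factor $2$ cannot be reduced. In these regimes the stability term in the certificate outlined in \cite{Yang} is known exactly. The continuous residual still has to be enclosed.

For fixed real $\alpha$, Theorem~\ref{thm:limit} gives the opposite conclusion at high frequency. The constant tends to infinity through all wavenumbers, so no rule that excludes resonance bands can keep it bounded on a smooth convex domain.

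\subsection{Limitations}
We have not computed the thresholds $\alpha_*$, $k_0$ and $\eta_0$. In particular, we do not prove that the individual table entries quoted in \S\ref{sec:intro} lie in the exact regime. Theorem~\ref{thm:limit} gives no rate, and exact equality is not decided for $\alpha/k$ on the hyperbola $\partial\mathcal H$. Corners are not treated. Some geometric hypothesis is necessary at high frequency, since $\Cs(k,-\ii k)$ can grow exponentially along a sequence for trapping obstacles \cite[Theorem~2.8]{BCGLL}.

\section{Conclusion}\label{sec:conclusion}
At high frequency, the stability constant of $\tfrac12I+\Kcal'+\alpha\Scal$ has the same limit on all smooth convex domains. When $\alpha/k$ stays in a compact part of the explicit region $\mathcal H$ and $\Re\alpha\ge\kappa_*/2$, it equals $2$ for all large $k$. For planar combined-field equations this gives the sharp coupling threshold $k/2+o(k)$. In three dimensions, above that threshold, the shape first appears at order $k^{-2}$ through its largest principal curvature.

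\appendix
\section{The spectrum of the Fresnel operator}\label{app:fresnel}

\begin{proposition}[full spectrum]\label{prop:fresnel}
If the form $Q$ in \eqref{eq:chord} is nonnegative, the operator $\Ucal$ in \eqref{eq:fresnel} has the whole unit circle as its spectrum.
\end{proposition}
\begin{proof}
Nonnegativity of $Q$ implies $g_1>0$ and $g_2\ge g_1^{-1}$. Hence $g_1^{1/2}g_2g_1^{1/2}=OG^2O^\top$, with $O$ orthogonal and $G=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$, $\gamma_j\ge1$. The matrix $T=g_1^{-1/2}OG^{1/2}$ satisfies
\[
T^\top g_1T=T^{-1}g_2T^{-\top}=G .
\]
Make the substitutions $X\mapsto TX$ and $X'\mapsto T^{-\top}X'$, normalized to be unitary on the two components. They turn both $\Fcal$ and $\Fcal^\top$ into $\bigotimes_j\Fcal_{\gamma_j}$, where $\Fcal_\gamma$ is the unitary operator on $L^2(\RR)$ with kernel
\[
(2\pi\ii)^{-1/2}\exp\big(-\tfrac\ii2(\gamma X^2+2XX'+\gamma X'^2)\big).
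\]
On pairs $(\phi,\phi)$, the operator $\Ucal$ then acts as this tensor product. It suffices to show that each $\Fcal_\gamma$ with $\gamma\ge1$ has full spectrum.

Let $D=-\ii\partial_X$. On even functions, $\Fcal_1$ is a unimodular multiple of $e^{\ii D^2/2}$, which has full spectrum. For $\gamma>1$, differentiation and integration by parts give
\[
X\Fcal_\gamma=\Fcal_\gamma(D-\gamma X),\qquad D\Fcal_\gamma=\Fcal_\gamma\big(-\gamma D+(\gamma^2-1)X\big).
\]
Put $\nu=\sqrt{\gamma^2-1}$, $s=\gamma+\nu>1$ and $B=D-\nu X$. Then $B\Fcal_\gamma=-s\Fcal_\gamma B$, and $B$ is unitarily equivalent to $D$. Thus $\Fcal_\gamma$ maps each of the nonzero, mutually orthogonal spectral subspaces $\{s^j\le|B|<s^{j+1}\}$, $j\in\mathbb Z$, onto the next. It is a bilateral shift, so its spectrum is the unit circle.
\end{proof}

\end{document}
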